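# Blind Community Detection on Persistent Graphs: The Exact Sample Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signals on a network are often recorded while the network itself changes unobserved. We study the recovery of a planted partition of $n$ nodes from filtered Gaussian noise when, before each observation, the hidden graph is redrawn with probability $p$ and kept otherwise. Let $\rho$ be the correlation that the filter induces between adjacent nodes. For low-pass polynomial filters and mean degree $\log n\ll d\le n^{o(1)}$, we prove that the optimal number of signals is $n^{\theta+o(1)}$, where
$$\theta=\min\Big\{1,\ \tfrac12\big(\sqrt{1+8p/\rho^2}-1\big)\Big\}.$$
Above this exponent, a polynomial-time algorithm recovers the partition exactly without knowing when the graph changes. Below it, no estimator beats random guessing. Dependence between successive graphs therefore lowers the sample complexity by a power of $n$, with a phase transition at $p=\rho^2$. The leading eigenvectors of the sample covariance miss this gain.

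## I. Introduction

Many networks keep a stable modular organization while their individual links come and go. Often the links cannot be measured, and the modules must be inferred from activity at the nodes. This task is called blind community detection.

Roddenberry, Schaub, Wai and Segarra [1] analyzed it when every signal is supported on a fresh draw from a planted partition model (PPM). In one experiment [1, Sec. VII-C], they redraw the graph only with probability $p$ at each step. Their covariance-based algorithm improves as $p$ grows, and they leave the analysis of dependent graph sequences open.

Their observation has a natural explanation: a larger $p$ supplies more independent graphs. There is an opposing effect, however. A graph that survives for many observations begins to expose its individual edges, and a covariance averaged over the whole record erases this information.

We therefore ask: *does the persistence of the hidden graph help or hurt an optimal estimator, and by how much?* We answer by determining the sample exponent as a function of $p$.

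### A. Related literature

Independent graph sequences are treated in [1], [2]. The exact recovery condition of [1] asks for order $n^2$ signals or more at the scaling studied here. Guarantees for a single hidden graph cover diffusions [3], low-rank excitations [4] and partial correlation models [5]. Few samples suffice in [3], [4] when the covariance has small effective rank, whereas ours has effective rank of order $n$. Martin et al. [6] recently obtained exact recovery from order $n^2\log^2n$ dependent observations of an autoregression on one graph. All these methods use the sample covariance. Temporal block models have been analyzed with observed edges [7], [8]. We know of no earlier sample bound, upper or lower, for a hidden graph refreshed at a rate $0<p<1$.

Several of our tools are borrowed. Covariance thresholding is classical [9], and our threshold calculation resembles those for Gaussian database alignment [10]. The cycle expansion in Lemma 6 comes from correlation testing [11]–[13]. The tree coupling in Lemma 2 follows [14], and refining a spectral estimate by a vote is standard [15].

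### B. Contributions and outline

We make two main contributions. The first is an algorithm that thresholds correlations in short windows and discards windows in which the graph has changed. It finds both the number of communities and the partition from $n^{\theta+o(1)}$ signals. The second is a matching lower bound for all estimators, obtained by locating a planted matching problem inside the filtered signals. The lower bound includes the independent model $p=1$.

Section II fixes notation, and Section III gives the problem and algorithms. Section IV states the results, which are proved in Sections V and VI. Section VII discusses their scope.

## II. Preliminaries: Graph Filters and Random Graph Models

**General notation.** Limits are taken as $n\to\infty$. We write $x\lesssim y$ if $x\le n^{o(1)}y$, and $O^*(y)$ for a quantity of absolute value $\lesssim y$. An event is *negligible* if its probability is $\lesssim n^{-10}$. The operator norm is $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The map $\mathrm{off}(\cdot)$ sets the diagonal to zero. Balls in a graph are induced subgraphs.

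**Planted partition model.** Fix $k\ge2$. A labeling $g\in\{1,\dots,k\}^n$ always has equal group sizes. Put $P_{uv}=a/n$ if $g_u=g_v$ and $P_{uv}=b/n$ otherwise, where $a>b>0$. Distinct nodes are joined independently with probability $P_{uv}$. The rows of $P$ sum to $d=(a+(k-1)b)/k$. The eigenvalues of $P/d$ are $1$, $\lambda=(a-b)/(kd)$ and $0$.

**Graph filters.** For a graph with adjacency matrix $A$ and Laplacian $L$, the shift operator $S$ is either $A$ or $L$. Correspondingly, put
$$W=A/d\qquad\text{or}\qquad W=I-L/d .$$
Adding an edge $e=uv$ changes $W$ by a matrix $E_e$ supported on $\{u,v\}^2$, with $[E_e]_{uv}=1/d$ and $\|E_e\|\le2/d$.

The filter is $h(W)$ for a fixed polynomial $h$. Let $f=h^2$ have degree $D$. Filtered white noise has covariance $C=C(A)=f(W)$.

## III. Problem Statement and Algorithms

### A. System model and problem statement

Draw $A^{(1)}$ from the PPM. At each later step, independently, a *refresh* occurs with probability $p$. In that case $A^{(\ell)}$ is a new draw with the same labeling. Otherwise $A^{(\ell)}=A^{(\ell-1)}$. We observe only
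$$y^{(\ell)}=h(W^{(\ell)})\,w^{(\ell)},\qquad \ell=1,\dots,m,$$
where the $w^{(\ell)}$ are i.i.d. $\mathcal N(0,I)$ and independent of the graphs.

**Problem 1 (Sample exponent).** Find the least $\theta$ such that, for every $\varepsilon>0$, the partition can be recovered from $n^{\theta+\varepsilon}$ signals.

We normalize $f(0)=1$ and define
$$\rho=f'(0)/d,\qquad \kappa=\lim p/\rho^2\in[0,\infty],\qquad \theta=\min\Big\{1,\frac{\sqrt{1+8\kappa}-1}{2}\Big\}.$$
For $\kappa\le1$, this says $\theta(1+\theta)/2=\kappa$.

### B. Proposed algorithms

Suppose that $\kappa<1$. Choose $s\in(\theta,1)$ and then $\tau$ with
$$\frac{2}{2s+1}<\tau<\frac{2s}{2\kappa+s^2}.\tag{1}$$
This is possible because $s(1+s)>2\kappa$. Set $r=\lceil\tau\rho^{-2}\log n\rceil$ and $r_0=\lceil(d\log n)^{3/2}\rceil$. For a set $J$ of times, let
$$X_J=\frac1{|J|}\sum_{\ell\in J}\mathrm{off}\big(y^{(\ell)}y^{(\ell)\top}\big).$$

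**Algorithm 1: Edge extraction**

1. Cut the record into $2M$ frames. Each consists of an unused gap of length $\lceil3p^{-1}\log n\rceil$, a guard $J_-$ of length $r_0$, a core $J$ of length $r$, and a guard $J_+$ of length $r_0$.
2. Accept a frame if $\langle X_{J_-},X_{J_+}\rangle\ge nd\rho^2/2$.
3. Put $T_{uv}=\mathbf 1\{[X_J]_{uv}\ge(1+s)\rho\}$. Output $B=T$ if the frame is accepted and $B=0$ otherwise.

If $\kappa\ge1$, a frame is instead a gap followed by one signal $y$, and $B=\mathrm{off}(yy^\top)/n$.

**Algorithm 2: Model order selection and partition recovery**

1. Sum the matrices $B$ over the first $M$ frames. Let $\hat\lambda_1$ be the top eigenvalue of the sum, and $\hat k$ the number of eigenvalues above $\hat\lambda_1^{3/4}$.
2. Cluster the rows of the top $\hat k$ eigenvectors by a constant-factor approximation to $\hat k$-means.
3. Sum $B$ over the other $M$ frames. Reassign each node to the cluster on which its row has the largest total.

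The intuition behind (1) is as follows. A core contains no refresh with probability about $n^{-\kappa\tau}$. In such a core, an edge passes the threshold with probability about $n^{-\tau s^2/2}$, and a non-edge with probability about $n^{-\tau(1+s)^2/2}$. The left inequality in (1) makes most reported pairs true edges. The right one ensures that $n^s$ frames report many edges at every node.

## IV. Main Results

We assume the following throughout.

**Assumption 1.** The filter is low-pass: $f(0)=1$, $f'(0)>0$ and $f>1$ on $(0,1]$. Moreover, $d/\log n\to\infty$, the limit $\kappa$ exists, and each of $d$, $1/b$, $1/(a-b)$ and $1/p$ is at most $n^{o(1)}$.

**Theorem 1.** *Fix $\varepsilon>0$ and let $m\ge n^{\theta+\varepsilon}$. Then Algorithms 1 and 2, with $s<\theta+\varepsilon$ if $\kappa<1$, return $k$ and the exact partition with probability tending to one.*

**Theorem 2.** *Fix $\varepsilon>0$, let $m\le n^{\theta-\varepsilon}$, and let $g$ be uniformly random. For every estimator $\hat g\in\{1,\dots,k\}^n$, the fraction of mislabeled nodes, minimized over permutations of the labels, tends to $1-1/k$ in probability. This holds even if all parameters and refresh times are known.*

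The algorithms use $d$, $\rho$ and $p$, but not $k$, $a$, $b$ or the refresh times. In contrast, the eigenvectors clustered in [1] need linearly many signals for every $\kappa$, as the Appendix shows.

**Proposition 1.** *Let $k\le m=o(n)$. Let $\widehat V$ hold the top $k$ eigenvectors of the sample covariance, and let $\Pi$ project onto the span of the community indicators. Then $\|\Pi\widehat V\|_F\to0$ in probability.*

We use three published results.

- **(F1)** [16] Let $Z_j$ be independent centered symmetric $n\times n$ matrices with $\|Z_j\|\le\beta$, and let $v=\|\sum\mathbb EZ_j^2\|$. Then $\mathbb P(\|\sum Z_j\|\ge t)\le2n\exp(-t^2/(2v+2\beta t/3))$.
- **(F2)** [17, Lemmas 5.1 and 5.3] Let $\bar Z$ be symmetric, constant on community blocks and of rank $k$, with nonzero eigenvalues at least $\gamma>0$. Let $Z$ be symmetric with $\|Z-\bar Z\|=o(\gamma)$. Then constant-factor $k$-means on its top $k$ eigenvectors mislabels $O(n\|Z-\bar Z\|^2/\gamma^2)$ nodes.
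- **(F3)** [18, Thm. 6.7] A polynomial $Z$ of degree at most four in Gaussian variables satisfies $\mathbb P(|Z-\mathbb EZ|>t\sqrt{\operatorname{Var}Z})\le e^{-c\sqrt t}$ for $t\ge2$, with $c>0$ absolute.

### A. Example

For $k=2$, the filter simulated in [1] is $(I-L/(2d))^5$, a multiple of $(I+W)^5$. Thus $\rho=10/d$, and the transition occurs at $p=100/d^2$.

Take $d=\log^2n$ and $a-b=1$. A single graph is then below the detectability threshold, even if fully observed [19]. Together with our theorems, this gives:

| Refresh probability | Signals needed |
|---|---|
| $100/d^2\le p\le1$ | $n^{1+o(1)}$ |
| $p=37.5/d^2$ | $n^{1/2+o(1)}$ |
| $p=1/d^3$ | $n^{o(1)}$ |
| $p=0$ | no number suffices |

## V. Proof of Theorem 1

We first describe the signal covariance and the local structure of the graph. We then give conditions under which Algorithm 2 succeeds, and verify them for Algorithm 1.

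### A. Properties of the graph and its covariance

In this subsection, $P$ may be any convex combination of PPM matrices with the same $a,b,k$. Such a matrix has entries in $[b/n,a/n]$, row sums $d$ and spectrum in $[0,d]$. All estimates are uniform in $P$.

Let $\epsilon_n=(\log n/d)^{1/3}$. Call a graph *typical* if:

- **(T1)** all degrees are within $\epsilon_nd$ of $d$, and $\|A-P\|\le\epsilon_nd$;
- **(T2)** every ball of radius $D$ has at most 11 edges more than a spanning tree.

**Lemma 1.** *(T1) fails with probability $n^{-\omega(1)}$, and failure of (T2) is negligible. Uniformly over typical graphs:*

(a) $(1-o(1))I\preceq C\preceq O(1)I$ *and* $C_{uu}=1+o(1)$;

(b) $\|C(A+e)-C(A)-f'(0)E_e\|=o(\rho)$ *for every non-edge* $e$;

(c) $\|\mathrm{off}(C)-\rho A\|_F^2=o(n/d)$;

(d) $C_{uv}=\rho A_{uv}+o(\rho)$ *for* $u\ne v$.

*Parts (a)–(c) need only (T1), even with $2\epsilon_n$ in place of $\epsilon_n$.*

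*Proof.* The claim on (T1) follows from Chernoff's bound and (F1), since $\epsilon_n^2d\gg\log n$. If (T2) fails, take 12 edges outside a breadth-first tree, together with the paths joining them to the root. This is a subgraph with $j=O(1)$ nodes and $j+11$ edges. The expected number of such subgraphs is $O(n^j(a/n)^{j+11})\lesssim n^{-11}$.

Under (T1), $\|W-P/d\|=o(1)$ and every column of $W$ has norm $o(1)$. This gives (a).

For (b), let $W'=W+E_e$, so that $W'^j-W^j=\sum_lW'^lE_eW^{j-1-l}$. For $j\ge2$, each term contains $W'E_e$ or $E_eW$. Both have norm $o(1/d)$.

For (c), write $W=A/d+\Theta$ with $\Theta$ diagonal and $\|\Theta\|=o(1)$. Apart from $\rho A$ and diagonal terms, each term of $f(W)$ contains $\Theta A/d$, $A\Theta/d$ or $A^2/d^2$. These have Frobenius norm $o(\sqrt{n/d})$, because $\|A\|_F^2=O(nd)$ and $\|A^2\|_F\le\|A-P\|\|A\|_F+a\|A\|$.

For (d), take a breadth-first tree of the radius-$D$ ball about $u$. Delete the non-tree edges of the ball and, if present, the tree edge entering $v$. The distance from $u$ to $v$ now exceeds $D$, so the $(u,v)$ entry of the covariance vanishes. Restore these at most 12 edges one at a time using (b). ∎

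In the next lemma, nodes and node pairs may carry auxiliary marks, independent of each other and of the graph. A ball includes its node names and marks.

**Lemma 2.** *Fix a radius $R$.*

(a) *Delete the pair $uv$. The balls about $u$ and $v$ can be coupled with two independent Poisson$(d)$ Galton–Watson trees of depth $R$. With probability $1-O^*(1/n)$, the balls are disjoint and isomorphic to these trees.*

(b) *Let $\xi_v\in[-1,1]$ be a function of the ball about $v$, and let $X=\sum_v\xi_v$. If $\zeta\in[0,1]$ is a function of the ball about $u$, then*
$$\mathbb E[\zeta(X-\mathbb EX)^2]\lesssim\Big(1+\sum_v\mathbb E|\xi_v|\Big)\mathbb E\zeta+n^{-10}.$$

*Proof.* (a) Outside a negligible event, the trees have at most $2(2d)^{R+1}\lesssim1$ nodes. Explore the graph breadth-first up to this size. The number of new neighbors of each node is a sum of independent Bernoulli variables, with parameters at most $a/n$ and total mean $d-O^*(1/n)$. By Le Cam's inequality, it is within $O^*(1/n)$ of Poisson$(d)$ in total variation. An extra edge among the discovered nodes has probability $O^*(1/n)$.

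(b) Redraw all pairs meeting the ball about $u$, the marks of those pairs, and the marks of the nodes in the ball. The event that the ball takes a given value involves only redrawn variables. Hence the new graph has the original law and is independent of the old ball.

Let $\tilde X$ be the new value of $X$. A term $\xi_v$ changes only if $v$ is within distance $R$ of the old ball in one of the two graphs. Thus $|X-\tilde X|\lesssim1$ unless some degree exceeds $2d$, which has probability $n^{-\omega(1)}$. It follows that
$$|\operatorname{Cov}(\xi_u,X)|=|\mathbb E\,\xi_u(X-\tilde X)|\lesssim\mathbb E|\xi_u|+n^{-10}.$$
Summing over $u$ gives $\operatorname{Var}X\lesssim1+\sum_v\mathbb E|\xi_v|$. Finally,
$$\mathbb E[\zeta(X-\mathbb EX)^2]\le2\,\mathbb E\zeta\operatorname{Var}X+2\,\mathbb E[\zeta(X-\tilde X)^2].\qquad∎$$

### B. Aggregating the frames

**Lemma 3.** *Let the inputs to Algorithm 2 be i.i.d. copies of a symmetric matrix $B$ with zero diagonal. Suppose that $\mathbb EB_{uv}$ equals $q_{\rm in}$ within communities and $q_{\rm out}$ across them. Suppose also that, for some $\mu\in[1/n,1]$:*

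(i) $\mathbb EB_{uv}^2\le1$, *and* $\max_u\sum_v|B_{uv}|\lesssim1$ *outside a negligible event;*

(ii) $n(q_{\rm in}-q_{\rm out})$ *and* $n(q_{\rm in}+(k-1)q_{\rm out})$ *are both of the form* $\mu n^{o(1)}$;

(iii) $\|\mathbb EB^2\|\lesssim\mu$, *and* $\mathbb E(\sum_{v\in V}B_{uv})^2\lesssim\mu$ *for every node $u$ and node set $V$.*

*If $M\le n^2$ and $M\mu\ge n^c$ for a fixed $c\in(0,1)$, then Algorithm 2 succeeds with probability tending to one.*

*Proof.* Replace $B$ by zero on the negligible event in (i). With high probability, no input changes. The means change by $O^*(n^{-5})$ per entry, and (iii) is preserved.

By (F1), the first sum is within $O^*(\sqrt{M\mu})$ in norm of the block matrix with entries $Mq_{\rm in}$ and $Mq_{\rm out}$. By (ii), that matrix has $k$ nonzero eigenvalues, each of the form $M\mu n^{o(1)}$. Weyl's inequality gives $\hat k=k$, and (F2) shows that $O^*(n^{1-c})$ nodes are mislabeled.

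The second sum is independent of these clusters. The expected vote of a node for its own cluster exceeds that for any other by
$$M\tfrac nk(q_{\rm in}-q_{\rm out})-O^*(M\mu n^{-c})\gtrsim M\mu .$$
By the scalar Bernstein inequality, all votes are within $O^*(\sqrt{M\mu})$ of their means with high probability. ∎

### C. Establishing Theorem 1

We need two estimates for a single frame.

**Lemma 4.** *Let $(\xi_\ell,\xi'_\ell)_{\ell\le r}$ be i.i.d. centered Gaussian pairs with variances $1+o(1)$ and covariance $(x_0+o(1))\rho$. For fixed $x>x_0$,*
$$\mathbb P\Big(\frac1r\sum_\ell\xi_\ell\xi'_\ell\ge x\rho\Big)=n^{-\tau(x-x_0)^2/2+o(1)}.$$

*Proof.* For a pair with covariance matrix $\Sigma$, we have $\mathbb Ee^{z\xi\xi'}=(1-2z\Sigma_{12}-z^2\det\Sigma)^{-1/2}$ for small $z$. Hence, for every real $t$,
$$\frac1{r\rho^2}\log\mathbb E\exp\Big(t\rho\sum_\ell\xi_\ell\xi'_\ell\Big)\to tx_0+t^2/2 .$$
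The Gärtner–Ellis theorem [20, Thm. 2.3.6] gives the rate $(x-x_0)^2/2$ at speed $r\rho^2\sim\tau\log n$. ∎

The lemma holds along every sequence of such covariances, so it applies uniformly over typical graphs.

Let $\mathcal S$ be the event that no refresh occurs between the last signal of $J_-$ and the first signal of $J_+$.

**Lemma 5.** *Acceptance together with failure of $\mathcal S$ is negligible. So is rejection together with the absence of refreshes throughout $J_-\cup J\cup J_+$.*

*Proof.* Condition on the graphs of the frame, which we may take to be typical. Put $\Psi=\langle X_{J_-},X_{J_+}\rangle$. By Lemma 1(c),
$$\mathbb E\Psi=\frac{\rho^2}{r_0^2}\sum_{\ell\in J_-,\,\ell'\in J_+}\langle A^{(\ell)},A^{(\ell')}\rangle+o(nd\rho^2).$$
For equal graphs, the inner product is $(1+o(1))nd$. For independent graphs it has mean $O(d^2)$, and by Chernoff's bound it is at most $n$ outside a negligible event. It therefore suffices to show that $\Psi-\mathbb E\Psi=o(n/d)$.

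For either guard matrix $X$ and any fixed symmetric $Z$,
$$\operatorname{Var}\langle Z,X\rangle=O(\|Z\|_F^2/r_0),\qquad \mathbb E\|X\|_F^2=O(n/d+n^2/r_0).$$
The guards are conditionally independent, so the law of total variance gives $\operatorname{Var}\Psi=O(n^2/r_0^2)$. Since $r_0/d\gg\log^2n$, (F3) finishes the proof. ∎

In both cases below, we may discard signals so that $M\le n^2$. Each gap contains a refresh with probability at least $1-n^{-3}$. When all gaps do, forcing an extra refresh at the start of every gap changes no signal that we use. We may therefore treat the frames as i.i.d. By symmetry, $\mathbb EB$ has the form required in Lemma 3.

*Proof of Theorem 1 for $\kappa<1$.* Put
$$q_1=n^{-\tau s^2/2},\qquad q_0=n^{-\tau(1+s)^2/2},\qquad \mu=n^{-\kappa\tau}q_1 .$$
By (1), $q_0=q_1n^{-1-\delta}$ for some $\delta>0$, and $\mu\ge n^{-s}$. Frames have length $n^{o(1)}$, so $M\mu\ge n^c$ for some $c>0$. Also $\mathbb P(\mathcal S)=(1-p)^{r+1}=n^{-\kappa\tau+o(1)}$. We check the conditions of Lemma 3.

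*Condition (i).* By Lemma 5, we may assume that $\mathcal S$ holds and that the core graph $A$ is typical. Fix an integer $j\ge11/\delta$. Suppose that $T_{uv}=1$ for $j$ given non-neighbors $v$ of $u$. Then the empirical covariance of $y_u$ and $j^{-1/2}\sum_vy_v$ is at least $\sqrt j(1+s)\rho$. By Lemmas 1 and 4, this has probability $\lesssim q_0^j$. A union bound gives $n^{1+j}q_0^j\le n^{-10}$. So all rows of $B$ sum to at most $2d+j$ outside a negligible event.

*Condition (ii).* Define
$$\alpha(A)=\mathbb P(\text{accept}\mid\mathcal S,A),\qquad \phi_{uv}(A)=\mathbb P(T_{uv}=1\mid\mathcal S,A).$$
The guards and the core are independent given $\mathcal S$ and $A$. Hence
$$\mathbb EB_{uv}=\mathbb P(\mathcal S)\,\mathbb E[\alpha\phi_{uv}]+O^*(n^{-10}).\tag{2}$$
Since $pr_0=o(\log n)$, Lemma 5 gives $\mathbb E\alpha\ge(1-p)^{2r_0}-O^*(n^{-9})\gtrsim1$.

On typical graphs, Lemma 4 shows that $\phi_{uv}$ is $q_1n^{o(1)}$ for edges and $q_0n^{o(1)}$ for non-edges. Let $\bar q=q_1n^{o(1)}$ be its maximum over edges of typical graphs, and put $\psi_{uv}=A_{uv}\min\{1,\phi_{uv}/\bar q\}$. On typical graphs, $\phi_{uv}=\bar q\psi_{uv}+O^*(q_0)$.

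The value $\phi_{uv}$ depends only on $C_{uu},C_{uv},C_{vv}$. These are determined by the unlabeled neighborhood of radius $2D$ of the pair. Lemma 2(a) thus gives
$$\mathbb E\psi_{uv}=P_{uv}\big(\psi_*+O^*(1/n)\big),$$
where $\psi_*$ does not depend on $u,v$. We have $\psi_*\gtrsim1$, because the graph is typical with high probability given $A_{uv}=1$.

Let $X$ be the sum of $\psi_{uv}$ over pairs within communities, or over pairs across them. Apply Lemma 2(b) to the corresponding row sums, divided by $2d$ and capped at one. The cap is active with probability $n^{-\omega(1)}$, so $\operatorname{Var}X\lesssim n$. Therefore $\mathbb E[\alpha X]=\mathbb E\alpha\,\mathbb EX+O^*(\sqrt n)$. Averaging (2) over these pairs yields
$$nq_{\rm in}=\mu'(a+O^*(n^{-\delta'})),\qquad nq_{\rm out}=\mu'(b+O^*(n^{-\delta'})).$$
Here $\delta'=\min\{\delta,1/2\}$ and $\mu'=\mathbb P(\mathcal S)\,\bar q\,\psi_*\,\mathbb E\alpha=\mu n^{o(1)}$. As $a-b\gtrsim1$, (ii) follows.

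*Condition (iii).* The entries of $B$ lie in $\{0,1\}$. By (i) and (ii), the row sums of $\mathbb EB^2$ and the quantities $\mathbb E(\sum_vB_{uv})^2$ are all $\lesssim\mu$. ∎

*Proof of Theorem 1 for $\kappa\ge1$.* Take $\mu=1/n$. Graphs violating (T1) do not affect the estimates below, since they have probability $n^{-\omega(1)}$ and $\|C\|\le n^{O(1)}$ always.

Gaussian tails give (i). Gaussian fourth moments give (iii), using
$$\mathrm{off}(yy^\top)^2\preceq2\|y\|^2yy^\top+2\operatorname{diag}(y_u^4).$$

Let $c_1=nq_{\rm in}$ and $c_2=nq_{\rm out}$ be the off-diagonal entries of $\mathbb EC$. This matrix has diagonal $1+o(1)$, and $\|\mathbb EC-f(P/d)\|=o(1)$. Testing against vectors constant on communities gives
$$\tfrac nk(c_1+(k-1)c_2)=f(1)-1+o(1),\qquad \tfrac nk(c_1-c_2)=f(\lambda)-1+o(1).$$

The second estimate needs refining when $\lambda\to0$. For given $n$ and $d$, its left side is a polynomial in $\lambda$ of degree at most $D$, which vanishes at $\lambda=0$. It converges to $f-1$ at each fixed $\lambda\in(0,1)$, so its coefficients converge. The error is therefore $o(\lambda)$. Now $(f(\lambda)-1)/\lambda$ is bounded away from zero and $\lambda\gtrsim1$, which proves (ii). ∎

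## VI. Proof of Theorem 2

We reveal all but a sparse set of edges, together with the endpoints of those edges. What remains is a collection of planted matching problems. We first bound how well one pair in such a problem can be identified.

### A. A bound for planted matchings

Let $Q$ be a law on pairs, with density $\Lambda$ relative to the product of its marginals. Draw a uniform permutation $\sigma$ of $\{1,\dots,N\}$. Given $\sigma$, let the pairs $(z_u,z'_{\sigma(u)})$ be i.i.d. with law $Q$. Put $\pi_v=\mathbb P(\sigma(1)=v\mid z,z')$.

**Lemma 6.** *For $s\in(0,1]$,*
$$\mathbb E\sum_v\pi_v^2\le8(1+\log N)\,N^{-s}\,\mathbb E_Q\Lambda^s.$$

*Proof.* Put $\eta=N^{-s}\mathbb E_Q\Lambda^s$. Jensen's inequality gives $N\eta\ge1$, and we may assume $\eta\le1/2$. Then
$$\delta:=Q(\Lambda>N)\le\eta,\qquad \mathbb E_Q[\Lambda\mathbf 1\{\Lambda\le N\}]\le N\eta .$$

Reveal the matched pairs with $\Lambda>N$. This can only increase $\mathbb E\sum_v\pi_v^2$. By symmetry, $N$ times the increased quantity is the expected number of agreements between $\sigma$ and a conditionally independent posterior sample $\sigma'$. The revealed pairs contribute at most $N\eta$.

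Given the revealed pairs, the rest form the same problem with $N'\le N$ pairs and density $\Lambda\mathbf 1\{\Lambda\le N\}/(1-\delta)$. Let $Z_\sigma$ be the density of their data relative to the product $\mathbb Q$ of the original marginals. Let $Z$ be its average over $\sigma$, and let $O$ count the agreements among these pairs.

The triple $(\sigma,\sigma',\text{data})$ has density $Z_\sigma Z_{\sigma'}/Z$ relative to $\mathbb Q$ and two independent uniform permutations. Also $\mathbb E\log Z\ge0$, since it is a relative entropy. Jensen's inequality gives
$$\mathbb EO\le\log\mathbb E[e^OZ]=\log\mathbb E_{\sigma,\sigma'\ \rm unif}\Big[e^O\int Z_\sigma Z_{\sigma'}\,d\mathbb Q\Big].$$

Let $\mathcal T$ be the operator with kernel $\Lambda\mathbf 1\{\Lambda\le N\}$. Schur's test gives $\|\mathcal T\|\le1$, and $\operatorname{tr}\mathcal T\mathcal T^*\le N\eta$. The integral factors over the cycles of $\sigma^{-1}\sigma'$. A cycle of length $j$ contributes
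$$(1-\delta)^{-2j}\operatorname{tr}(\mathcal T\mathcal T^*)^j\le(1-\delta)^{-2j}N\eta .$$

Now $O$ is at most the number of cycles. For a uniform permutation and $x\ge1$,
$$\mathbb E\,x^{\#\text{cycles}}=\prod_{j\le N'}\Big(1+\frac{x-1}j\Big)\le e^{x(1+\log N)}.$$
Taking $x=eN\eta$ gives $\mathbb EO\le4N\eta+eN\eta(1+\log N)$. Add the revealed pairs and divide by $N$. ∎

### B. The information carried by one graph

Let $\mathbb P_g^r$ be the law of $r$ signals on a single PPM graph, where $r\ge1$ is now arbitrary. Write $H^2(\mathbb P,\mathbb P')=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2$.

**Proposition 2.** *Fix $s\in(0,1]$. If $g'$ is obtained from $g$ by swapping the labels of two nodes $i,i'$, then, uniformly in $r$,*
$$H^2(\mathbb P_g^r,\mathbb P_{g'}^r)\lesssim n^{-s}\Phi_r,\qquad \Phi_r=\exp\Big((1+o(1))\,r\rho^2\,\frac{s(1+s)}2\Big).$$

*Proof.* Interpolate linearly between the two PPM matrices. Let $P$ be any point of this path and $\dot P$ its derivative. Let $G$ be the graph and $Y$ the signals.

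By Cauchy–Schwarz, $H^2$ is at most a quarter of the largest Fisher information of $Y$ along the path. The matrix $\dot P$ is supported on the rows and columns $i,i'$, with $\dot P_{ii'}=0$ and zero diagonal. So the score of $G$ is $Z_i+Z_{i'}$, where
$$Z_i=\sum_{v\ne i}\dot P_{iv}\frac{A_{iv}-P_{iv}}{P_{iv}(1-P_{iv})}.$$
The score of $Y$ is the conditional expectation of the score of $G$. Since $i$ and $i'$ play the same role, it suffices to prove
$$\mathbb E\big(\mathbb E[Z_i\mid Y]\big)^2\lesssim n^{-s}\Phi_r .\tag{3}$$
Put $x_v=n\dot P_{iv}/a$. Then $|x_v|\le1$ and $\sum_vx_v=0$.

*Step 1: Hiding a matching.* Let $R=2D$ and $K=\lceil(2d)^{R+1}\rceil$. Independently mark each node *left* with probability $1/K$ or *right* with probability $1/K$, and otherwise leave it unmarked. Independently declare each pair *active* with probability
$$\eta_{uv}=\frac bn\cdot\frac{1-P_{uv}}{P_{uv}}\le1.$$

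Let $G_0$ be $G$ without its left–right edges. A left–right edge $uv$ is *hidden* if:

1. it is active;
2. neither endpoint lies on another left–right edge;
3. in $G_0$, the radius-$R$ ball about each endpoint has at most $K$ nodes and no marked node except its center.

Conditions 2 and 3 together are equivalent to condition 3 with $G-uv$ in place of $G_0$. When they hold, the balls in these two graphs coincide. Let $F$ be the set of hidden edges and $G_1=G-F$. Distinct endpoints of hidden edges are at distance greater than $R$ in $G_1$.

The *type* of an endpoint $u$ consists of the size of its ball and the integers $[S(G_0)^j]_{uu}$ for $j\le2D$. These integers are the same in $G_1$ and are bounded by $(2K)^{2D}$. The *class* $c$ of a hidden edge is the ordered pair of its types. There are $n^{o(1)}$ classes. Let $U_c$ and $V_c$ be the sets of left and right endpoints in class $c$, and $N_c$ their common size.

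Let $\mathcal R$ consist of the node marks, $G_1$, and all the sets $U_c,V_c$. We claim that, given $\mathcal R$, the matchings $U_c\to V_c$ are independent and uniform. Changing these matchings preserves $G_0$ and all left–right degrees. It therefore preserves the types, and conditions 2 and 3 at every node. The probability of a given choice is then proportional to
$$\prod_{uv\in F}\frac{\eta_{uv}P_{uv}}{1-P_{uv}}=(b/n)^{|F|},$$
which is the same for all choices.

*Step 2: Expressing the score through the matching.* Call an edge $uv$ *clean* if its two radius-$R$ balls in $G-uv$ are disjoint, with sizes $\beta,\beta'\le K$. Given $G$, a clean edge is hidden with $u$ on the left with probability $\eta_{uv}\chi_c$, where
$$\chi_c=K^{-2}(1-2/K)^{\beta+\beta'-2}\gtrsim1$$
depends only on the resulting class.

Define $\hat Z=(a/b)\,x_v/\chi_c$ if $i\in U_c$ and $v$ is the partner of $i$. Put $\hat Z=0$ if $i$ lies in no $U_c$. If all edges at $i$ are clean, then
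$$\mathbb E[\hat Z\mid G]=\sum_vA_{iv}\dot P_{iv}\frac{1-P_{iv}}{P_{iv}} .$$
If also $\deg i\le2d$, this differs from $Z_i$ by $O^*(1/n)$, because $\sum_v\dot P_{iv}=0$.

By Lemma 2(a), an unclean edge at $i$ exists with probability $O^*(1/n)$. Both $Z_i$ and $\hat Z$ are $O^*(1)$ when $\deg i\le2d$. Thus $\mathbb E(Z_i-\mathbb E[\hat Z\mid G])^2\lesssim1/n$. The marks are independent of $(G,Y)$, so Jensen's inequality gives
$$\mathbb E\big(\mathbb E[Z_i\mid Y]\big)^2\lesssim\frac1n+\mathbb E\big(\mathbb E[\hat Z\mid Y,\mathcal R]\big)^2.\tag{4}$$

*Step 3: Reduction to independent pairs.* Removing a matching changes the degrees, and the adjacency matrix in norm, by at most one. So outside a negligible event determined by $\mathcal R$, the graph $G_1$ satisfies (T1) with $2\epsilon_n$. Fix such an $\mathcal R$ and write $W_1=W(G_1)$.

Expand $f(W_1+\sum_{e\in F}E_e)$ into products. Any product involving two different hidden edges vanishes, because their endpoints are far apart. Hence
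$$C(G)=C(G_1)+\sum_{e\in F}\Delta_e,\qquad \Delta_e=C(G_1+e)-C(G_1).$$

For each endpoint $u$, apply Gram–Schmidt to $\mathbf e_u,W_1\mathbf e_u,\dots,W_1^{D-1}\mathbf e_u$, dropping dependent vectors. Collect the result in a matrix $O_u$, whose first column is the basis vector $\mathbf e_u$. Different endpoints give orthogonal column spaces, and the Gram–Schmidt coefficients depend only on the type.

For $e=uv$, each product in $\Delta_e$ has the form $W_1^{j_0}E_eW_1^{j_1}\cdots E_eW_1^{j_l}$. Its inner factors enter only through $[W_1^j]_{uu}$ and $[W_1^j]_{vv}$. Consequently,
$$\Delta_e=[O_u\ O_v]\,\Gamma_c\,[O_u\ O_v]^\top ,$$
where $\Gamma_c$ depends only on the class. By Lemma 1(b), $\|\Gamma_c\|=O(\rho)$, and its off-diagonal block is $\rho\,\mathbf e_1\mathbf e_1^\top+o(\rho)$.

By Lemma 1(a), $C(G_1)\succeq\gamma I$ for a deterministic $\gamma=1-o(1)$. Each signal can therefore be generated from
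$$y'\sim\mathcal N\Big(0,\gamma I+\sum_{e\in F}\Delta_e\Big)$$
by adding independent noise whose covariance is determined by $\mathcal R$. Replacing $Y$ by the $r$ signals $Y'$ can only increase the right side of (4).

The matrices $z_u=O_u^\top Y'$ are sufficient for $F$. The pairs $(z_u,z_v)$ are independent over $uv\in F$, and in class $c$ they have law $Q=\mathcal N(0,\gamma I+\Gamma_c)^{\otimes r}$. Each class is thus an instance of Lemma 6.

The canonical correlations of $\gamma I+\Gamma_c$ are $\rho_1=(1+o(1))\rho$ and at most $D-1$ values that are $o(\rho)$. For a scalar Gaussian pair of correlation $\rho_l$, the log-likelihood ratio is distributed as
$$-\tfrac12\log(1-\rho_l^2)+\tfrac12\rho_l(\xi^2-\xi'^2),$$
with $\xi,\xi'$ independent standard normals. Hence
$$\mathbb E_Q\Lambda^s=\prod_l\big[(1-\rho_l^2)^s(1-s^2\rho_l^2)\big]^{-r/2}\le\Phi_r .$$

Suppose that $i\in U_c$. Let $(\pi_v)_{v\in V_c}$ be the posterior of its partner, and put $\Sigma_c=\sum_{v\in V_c}x_v$. Given $\mathcal R$, the $\pi_v$ are exchangeable and sum to one. So for $v\ne v'$, the moment $\mathbb E[\pi_v\pi_{v'}\mid\mathcal R]$ has a common value in $[0,N_c^{-2}]$. Lemma 6 now gives
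$$\mathbb E\Big[\Big(\sum_v\pi_vx_v\Big)^2\,\Big|\,\mathcal R\Big]\le\frac{\Sigma_c^2}{N_c^2}+8(1+\log n)N_c^{-s}\Phi_r .\tag{5}$$

*Step 4: The class of $i$ is large and balanced.* Let $\zeta_c=\mathbf 1\{i\in U_c\}$. We claim that, uniformly in $c$,
$$\mathbb E\Big[\zeta_c\Big(\frac{\Sigma_c^2}{N_c^2}+\frac1{N_c}\Big)\Big]\lesssim\frac1n .\tag{6}$$

By Lemma 2(a), a pair $uv$ is hidden, with $u$ on the left and class $c$, with probability $P_{uv}\eta_{uv}(\nu_c+O^*(1/n))$. Here $\nu_c\le1$ does not depend on $u,v$, and $P_{uv}\eta_{uv}=(b/n)(1-P_{uv})$. Thus $\mathbb P(u\in U_c)$ and $\mathbb P(v\in V_c)$ equal $b\nu_c+O^*(1/n)$ for all nodes. With $\bar N=\mathbb EN_c$, and using $\sum_vx_v=0$, we get
$$\mathbb E\zeta_c\lesssim(1+\bar N)/n,\qquad |\mathbb E\Sigma_c|\lesssim1 .$$

The sum in parentheses in (6) is at most two, which settles the case $\bar N\le1$. Otherwise, distinguishing whether $N_c\ge\bar N/2$ bounds it by
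$$\frac{4\Sigma_c^2+8(N_c-\bar N)^2}{\bar N^2}+\frac2{\bar N}.$$
Membership in $U_c$ or $V_c$ is determined by a marked ball of radius $R+1$. Apply Lemma 2(b) to $\Sigma_c$ and to $N_c$, with weight $\zeta_c$. The left side of (6) is then $\lesssim\mathbb E\zeta_c/\bar N+n^{-10}\lesssim1/n$, as claimed.

Sum (6) over the $n^{o(1)}$ classes. At most one $\zeta_c$ is nonzero, so Jensen's inequality also gives $\sum_c\mathbb E[\zeta_cN_c^{-s}]\lesssim n^{-s}$. Together with (4) and (5), this proves (3). ∎

### C. Concluding the proof

Theorem 2 is vacuous unless $\theta\ge\varepsilon$. Choose $s\in(\theta-\varepsilon,\theta)$, so that $s(1+s)/2<\kappa$. For large $n$, we then have $\Phi_r\le e^{(1-c)pr}$ with a fixed $c\in(0,1)$. If $r$ is geometric with parameter $p$, it follows that
$$\mathbb E\Phi_r\le\frac{p}{e^{-(1-c)p}-(1-p)}\le\frac1c .$$

Reveal the refresh times. They split the record into at most $m$ independent runs, whose lengths are geometric variables cut off at the end of the record. Since $H^2$ is subadditive over products, Proposition 2 gives
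$$H^2(\mathbb P_g,\mathbb P_{g'})\lesssim mn^{-s}\le n^{\theta-\varepsilon-s}$$
for the full observations. Thus swapping two labels changes their law by $o(1)$ in total variation.

Fix distinct nodes $u,i$ and put $\varphi(g)=\mathbb P_g(\hat g_u=\hat g_i)$. Choose $i'\ne u$ uniformly, and swap the labels of $i$ and $i'$ to get $g'$. Then $g'$ is uniform and independent of $i'$. Therefore
$$\mathbb E[\varphi(g)\mathbf 1\{g_u=g_i\}]=\mathbb E[\varphi(g')\mathbf 1\{g'_u=g'_{i'}\}]+o(1)=\tfrac1k\mathbb E\varphi(g)+o(1).$$

Let $n_{jl}$ count the nodes with estimated label $j$ and true label $l$, and put $n_j=\sum_ln_{jl}$. Summing over $u,i$ gives
$$\mathbb E\sum_{j,l}(n_{jl}-n_j/k)^2=\mathbb E\Big[\sum_{j,l}n_{jl}^2-\frac1k\sum_jn_j^2\Big]=o(n^2).$$
Under every permutation of the labels, the fraction of correct nodes therefore tends to $1/k$ in probability. ∎

**Remark 1.** Let $\kappa>0$, and suppose that each graph lasted exactly $\lceil1/p\rceil$ steps. Proposition 2 with $s=1$ would then require $n^{1-o(1)}$ signals. For $0<\kappa<1$, the gain in the exponent thus comes from rare graphs that live about $\log n$ times longer than average.

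## VII. Discussion

Persistence leaves the sample exponent at one until the mean lifetime of a graph reaches $1/\rho^2$, the time needed to measure one edge at unit signal-to-noise ratio. Beyond that point the exponent falls continuously to zero. It depends on the filter only through $\rho$. Within Assumption 1, it does not depend on the number or strength of the communities.

The results are asymptotic. The $n^{o(1)}$ factors contain powers of $d$, and we make no claim about the network sizes simulated in [1]. Those simulations also take $d$ of order $\log n$, just outside our range. In that regime, large deviations of the degrees may alter the exponent for Laplacian filters.

Our proofs use Gaussian excitations and require $h(0)\ne0$. Non-Gaussian excitations and filters with $h(0)=0$ are not covered. Neither are graphs whose edges refresh one at a time, for which there is no global change for Algorithm 1 to detect.

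## Appendix: Proof of Proposition 1

Let $\widehat C$ be the sample covariance. By Lemma 1(a), the Gram matrix of the first $k$ signals is $nI_k+o(n)$ in probability. Hence $\lambda_k(\widehat C)\ge n/(2m)$ with high probability. Also $\mathbb E\operatorname{tr}(\Pi\widehat C)=O(1)$. Since $\widehat C\succeq\lambda_k(\widehat C)\widehat V\widehat V^\top$,
$$\|\Pi\widehat V\|_F^2\le\operatorname{tr}(\Pi\widehat C)/\lambda_k(\widehat C)=O_{\mathbb P}(m/n).\qquad∎$$
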